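# Approximating Plurisubharmonic Conjugate Forms by Sums of Squared Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two classes of conjugate forms stand out in complex polynomial optimization: the convex forms, and the sums of squared moduli of homogeneous polynomials. Both consist of plurisubharmonic forms. We ask whether every plurisubharmonic conjugate form of degree $2d$ in $n$ variables agrees with a sum of squared moduli, up to a factor that depends only on $n$ and $d$. For $(n,d)\ne(3,3)$, we prove that this happens exactly when $n\le2$ or $d\le2$; the pair $(3,3)$ remains undecided. For quartic forms the best factor has order $n$, up to a power of $\ln n$. We also settle, for all $(n,d)$, whether every such form has the same zeros as a sum of squared moduli of the same degree. This happens exactly when $n\le2$ or $d\le3$, and an explicit ternary form is a counterexample in every other case.

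**Keywords:** complex polynomial optimization, conjugate form, plurisubharmonicity, sum of squares, complex tensor.

**Mathematics Subject Classification:** 90C23, 32U05, 15A69, 14P99.

## 1 Introduction

Jiang, Li and Zhang [9] designed approximation algorithms for maximizing a conjugate form, that is, a real-valued polynomial of degree $d$ in $x\in\mathbb C^n$ and of degree $d$ in $\bar x$. Fu, Jiang and Li [8] later treated a wider class of objectives and improved the ratios. Two special kinds of conjugate forms appear in [9]. Convex forms are those for which absolute ratios are obtained under all the constraints considered there. Squared moduli $|H(x)|^2$ embed homogeneous polynomial optimization into conjugate form optimization.

Both kinds are *plurisubharmonic*: their restrictions to complex lines are subharmonic. This property also supplies the two consequences of convexity that are used for the unity and spherical constraints. It makes the form nonnegative, and it lets a coordinate move from the unit disc to the unit circle without lowering the objective. It is therefore natural to ask how much larger the plurisubharmonic class is than the class of sums $\sum_j|H_j(x)|^2$. In the spirit of approximation ratios, we ask for such a sum $S$ with
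$$C(x)\le S(x)\le K\,C(x)\qquad\text{for all }x\in\mathbb C^n,$$
where $K$ is independent of the coefficients of $C$. One may then replace $C$ by $S$ in any maximization or minimization model, over any feasible set, and lose at most the factor $K$.

Earlier work on Hermitian polynomials mostly concerns exact representations. A positive definite conjugate form becomes a sum of squared moduli after multiplication by a power of $\|x\|^2$; see Catlin and D'Angelo [3]. D'Angelo and Varolin [6] studied a scale of intermediate positivity conditions. One of them, a global Cauchy–Schwarz inequality, implies plurisubharmonicity and is stronger in general. Varolin [15] characterized the quotients of sums of squared moduli, and [5] surveys the subject. In the real domain, convex forms need not be sums of squares [2, 13], although they satisfy generalized Cauchy–Schwarz inequalities [7]. Multiplicative approximation is known for norms. If $C$ is convex, then $C^{1/(2d)}$ is a seminorm, and John's ellipsoid gives $K\le n^d$ in every degree; see Barvinok [1] for a refinement. This argument needs convex sublevel sets, and we know of no counterpart for plurisubharmonic forms.

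We show that the answer depends on $(n,d)$, much as in Hilbert's theorem on nonnegative real forms. It is positive for quartic forms and for binary forms. It is negative in degree six with at least four variables. In degree at least eight with at least three variables, even the zero set may be impossible to match. Ternary forms of degree six are the one case in which we do not decide whether a uniform factor exists.

## 2 Notations, main results, and organization

Let $\mathrm{Sym}^d$ be the space of symmetric tensors of order $d$ over $\mathbb C^n$, with the Frobenius norm. Products of vectors denote symmetrized tensor products. Thus $x^2=xx^{\mathrm T}$ and $xy=\frac12(xy^{\mathrm T}+yx^{\mathrm T})$. The powers $x^d$ span $\mathrm{Sym}^d$. We write $e_i$ for the $i$-th unit vector and $\mathbf\Omega_m$ for the set of $m$-th roots of unity.

A conjugate partial-symmetric tensor of order $2d$, in the sense of [9], is the same as a Hermitian form $F(u,v)$ on $\mathrm{Sym}^d$. We take $F$ to be conjugate-linear in $u$, and put $F[u]:=F(u,u)$. The associated *conjugate form* is $C(x):=F[x^d]$. Its *Levi form* is
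$$\mathcal L_C(x;y):=\frac{\partial^2}{\partial t\,\partial\bar t}\,C(x+ty)\Big|_{t=0}=d^2\,F[x^{d-1}y].$$
If $C=\sum_{i,j}a_{ij}\overline{H_i}H_j$ for polynomials $H_i$ in $x$, then
$$\mathcal L_C(x;y)=\sum_{i,j}a_{ij}\,\overline{\partial_yH_i(x)}\,\partial_yH_j(x),\tag{1}$$
where $\partial_y$ is the derivative in the direction $y$.

**Definition 2.1** *A conjugate form $C$ of degree $2d$ is* plurisubharmonic (psh) *if $\mathcal L_C(x;y)\ge0$ for all $x,y\in\mathbb C^n$. It is a* sum of squared moduli *if $C=\sum_j|H_j|^2$, where the $H_j$ are homogeneous polynomials of degree $d$ in $x$ alone.*

If $C$ is psh, then $F$ is positive semidefinite on each subspace $\{x^{d-1}y: y\in\mathbb C^n\}$. Hence
$$C(x)\ge0\qquad\text{and}\qquad|F(x^d,x^{d-1}y)|^2\le C(x)\,F[x^{d-1}y].\tag{2}$$

**Definition 2.2** *For a psh form $C$, let $\kappa(C)\in[1,\infty]$ be the infimum of all $K\ge1$ such that $C\le S\le KC$ on $\mathbb C^n$ for some sum of squared moduli $S$. Let $\kappa(n,d)$ be the supremum of $\kappa(C)$ over the psh forms of degree $2d$ in $n$ variables.*

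Clearly $\kappa(n,1)=\kappa(1,d)=1$. Adding unused variables shows that $\kappa(n,d)$ is nondecreasing in $n$.

**Theorem 2.3** *(1) If $(n,d)\neq(3,3)$, then $\kappa(n,d)$ is finite if and only if $n\le2$ or $d\le2$.*

*(2) There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*
$$\frac{c\,n}{\ln^5n}\le\kappa(n,2)\le\frac12\left(1+\sqrt{\frac{n(n+1)}2}\right).$$
*The upper bound holds for every $n$.*

*(3) Every psh form of degree $2d$ in $n$ variables has the same zeros as some sum of squared moduli of degree $2d$ if and only if $n\le2$ or $d\le3$.*

Theorem 2.3 collects the results listed in Table 1.

Table 1: Results for $n,d\ge2$, and where they are proved

| Section | Range | Theorem | Zeros can always be matched | $\kappa(n,d)$ |
|---|---|---|---|---|
| 3 | $d=2$ | 3.2, 3.5 | yes | $n^{1-o(1)}$ |
| 4 | $n=2$ | 4.3 | yes | finite |
| 5.1 | $d=3,\ n=3$ | 5.1 | yes | not decided |
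| 5.1 | $d=3,\ n\ge4$ | 5.1, 5.2 | yes | $\infty$ |
| 5.2 | $d\ge4,\ n\ge3$ | 5.3 | no | $\infty$ |

Two of our constructions use the following standard version of Finsler's lemma.

**Lemma 2.4** *Let $f,g$ be continuous functions on a compact set, with $g\ge0$, and with $f>0$ wherever $g=0$. Then $f+\Lambda g>0$ for all sufficiently large $\Lambda$.*

Indeed, $g$ is bounded away from zero on the compact set $\{f\le0\}$.

## 3 Quartic conjugate forms

In this section $d=2$, and $\mathrm{Sym}^2$ is the space of complex symmetric matrices. The starting point is that, in this degree, plurisubharmonicity coincides with the Cauchy–Schwarz condition of [6]. The observation is elementary, and we claim no novelty for it.

**Lemma 3.1** *For a quartic conjugate form $C$, the following are equivalent:*

*(1) $C$ is psh;*

*(2) $F[M]\ge0$ for every symmetric matrix $M$ of rank at most two;*

*(3) $C\ge0$, and $|F(x^2,y^2)|^2\le C(x)C(y)$ for all $x,y$.*

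*Proof.* The symmetric matrices of rank at most two are the matrices $\alpha x^2+\beta y^2$. These are exactly the products of two vectors, because $x^2-y^2=(x+y)(x-y)$ and scalars can be absorbed into $x$ and $y$. Hence (1) and (2) are equivalent. Condition (3) says that the Gram matrix of $x^2,y^2$ under $F$ is always positive semidefinite, which is (2). □

### 3.1 An upper bound

The next proof combines Lemma 3.1 with John's determinant argument, which is also the tool of [1].

**Theorem 3.2** *Let $C$ be a psh quartic form whose Hermitian form $F$ has rank $r\ge1$. Then $C=S_+-S_-$, where $S_+$ and $S_-$ are sums of $r$ squared moduli, and*
$$C\le S_+\le\frac{1+\sqrt r}{2}\,C.$$

*Proof.* Write $F(u,v)=\phi(u)^{\mathrm H}J\phi(v)$, where $\phi:\mathrm{Sym}^2\to\mathbb C^r$ is linear and onto, and $J$ is Hermitian and invertible. Let $\mathcal W$ be the closure of $\{\phi(x^2):C(x)\le1\}$. This set spans $\mathbb C^r$, and Lemma 3.1 gives
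$$|w^{\mathrm H}Jw'|\le1\qquad\text{for all }w,w'\in\mathcal W.\tag{3}$$
Letting $w'$ run through a basis contained in $\mathcal W$, we see that $\mathcal W$ is compact.

Let $G$ maximize the determinant over $\mathrm{conv}\{ww^{\mathrm H}:w\in\mathcal W\}$. Then $G\succ0$. For $w\in\mathcal W$, the derivative of $\ln\det((1-t)G+tww^{\mathrm H})$ at $t=0$ is nonpositive, so $w^{\mathrm H}G^{-1}w\le r$. Since $G$ is a convex combination of matrices $w'w'^{\mathrm H}$, inequality (3) gives $w^{\mathrm H}JGJw\le1$.

With $w=\phi(x^2)$, define
$$S_\pm(x):=\frac14\left\|\left(r^{-1/4}G^{-1/2}\pm r^{1/4}G^{1/2}J\right)w\right\|^2.$$
Then $S_+(x)-S_-(x)=w^{\mathrm H}Jw=C(x)$. Whenever $C(x)\le1$, we also have
$$S_+(x)+S_-(x)=\tfrac12\left(r^{-1/2}\,w^{\mathrm H}G^{-1}w+r^{1/2}\,w^{\mathrm H}JGJw\right)\le\sqrt r.$$
By homogeneity, $S_++S_-\le\sqrt r\,C$ everywhere. Adding $S_+-S_-=C$ completes the proof. □

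Since $r\le n(n+1)/2$, the upper bound in Theorem 2.3(2) follows.

### 3.2 A nearly matching lower bound

We shall prescribe the values of $C$, approximately, on a finite set of points whose squares satisfy many linear relations. These relations restrict every sum of squared moduli. They restrict psh forms much less, provided that we control the matrices of rank at most two in the span of the squares.

Let $\Gamma=\mathbb F_2^s$ and $N=2^s$, and put $\chi_\gamma(a)=(-1)^{\gamma\cdot a}$ for $\gamma,a\in\Gamma$. Let $E=\{0,e_1,\dots,e_s\}\subseteq\Gamma$. Call $A_0\subseteq\Gamma$ *connected* if $E\subseteq A_0$ and every nonzero $a\in A_0$ equals $a'+e_i$ for some $i$ and some $a'\in A_0$ of smaller Hamming weight. Put $A=A_0+E$, index the variables by $A$, and define
$$z_\gamma:=(\chi_\gamma(a))_{a\in A},\qquad W:=\mathrm{span}\{z_\gamma^2:\gamma\in\Gamma\}.$$

The next lemma is proved in the appendix. Its proof adapts the flat extension method of Curto and Fialkow [4], in the version for connected index sets due to Laurent and Mourrain [10].

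**Lemma 3.3** *Let $A_0$ be connected, and let $M\in W$ have rank at most two. Then $M$ agrees on $A_0\times A_0$ with $\alpha z_\gamma^2+\beta z_\delta^2$, for some $\alpha,\beta\in\mathbb C$ and some distinct $\gamma,\delta\in\Gamma$.*

We also need a known tail bound. Its case $m=1$ is Hoeffding's inequality.

**Lemma 3.4** (Tropp [14]) *Let $X_i$ be fixed Hermitian $m\times m$ matrices with $\|\sum_iX_i^2\|_{\mathrm{op}}\le\sigma^2$, and let $\varepsilon_i$ be independent uniform signs. Then, for $t>0$,*
$$\mathrm{Prob}\Big\{\Big\|\sum_i\varepsilon_iX_i\Big\|_{\mathrm{op}}\ge t\Big\}\le2m\,e^{-t^2/(2\sigma^2)}.$$

**Theorem 3.5** *There is an absolute constant $c>0$ such that $\kappa(n,2)\ge c\,n/\ln^5n$ for all sufficiently large $n$.*

*Proof.* Choose $s$ with $24n^2\ln n\le N<48n^2\ln n$, and let $q=\lfloor n/(s+1)^2\rfloor-1$. Thus $q$ has order $n/\ln^2n$.

*Step 1: the variables.* Draw $a_1,\dots,a_q$ independently and uniformly from $\Gamma$, and put
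$$k(\gamma):=\Big(\frac1q\sum_{i=1}^q\chi_\gamma(a_i)\Big)^2.$$
We have $k(0)=1$. For $\gamma\ne0$ the summands are independent uniform signs, so
$$\mathrm{Prob}\{k(\gamma)\ge4\ln N/q\}\le2N^{-2}\qquad\text{and}\qquad\mathsf E[k(\gamma)^4]\le105/q^4.$$
By the union bound and Markov's inequality, we may fix the $a_i$ so that
$$\max_{\gamma\ne0}k(\gamma)\le\frac{4\ln N}{q}\le\frac12,\qquad\sum_{\gamma\ne0}k(\gamma)^4\le\sigma^2:=\frac{210N}{q^4}.\tag{4}$$
For each $i$, change the ones of $a_i$ to zeros one at a time. Let $A_0$ consist of $E$, the $a_i$, and all vectors met in this way. Then $A_0$ is connected, and $|A|\le(q+1)(s+1)^2\le n$.

*Step 2: the signs.* Draw independent uniform signs $\varepsilon_\gamma$ for $\gamma\in\Gamma$, and put
$$\Delta_{\gamma\delta}:=\sum_{\rho\notin\{\gamma,\delta\}}\varepsilon_\rho\,k(\gamma+\rho)\,k(\delta+\rho).$$
By (4) and the Cauchy–Schwarz inequality, the squares of the coefficients add up to at most $\sigma^2$. Hence, with probability at least $1-2/N$,
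$$|\Delta_{\gamma\delta}|\le\sigma\sqrt{6\ln N}\qquad\text{for all }\gamma,\delta\in\Gamma.\tag{5}$$
Let $B=A+A$ and $w_\gamma=(\chi_\gamma(b))_{b\in B}$. Orthogonality of characters gives $\sum_\gamma w_\gamma w_\gamma^{\mathrm T}=NI$, and so $\sum_\gamma(w_\gamma w_\gamma^{\mathrm T})^2=|B|NI$. Since $|B|\le n^2$, Lemma 3.4 shows that, with probability at least $1-2/n$,
$$\Big\|\sum_\gamma\varepsilon_\gamma w_\gamma w_\gamma^{\mathrm T}\Big\|_{\mathrm{op}}\le\frac N2.\tag{6}$$
Fix signs that satisfy (5) and (6), and set
$$\eta:=\frac{12\ln N}{q}+\sigma\sqrt{6\ln N}=O\!\left(\frac{\ln^5n}{n}\right).$$

*Step 3: the form.* For a symmetric matrix $M$ indexed by $A$, let $\psi(M)=(M_{a_ia_j}/q)_{i,j\le q}$, viewed as a vector in $\mathbb C^{q^2}$. The vectors $u_\gamma=\psi(z_\gamma^2)$ satisfy $u_\gamma^{\mathrm H}u_\delta=k(\gamma+\delta)$. Define a Hermitian form by
$$F_0[M]:=\|\psi(M)\|^2+\sum_\rho\varepsilon_\rho\,|u_\rho^{\mathrm H}\psi(M)|^2.$$
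For $\gamma\ne\delta$ we have
$$F_0[z_\gamma^2]=1+\varepsilon_\gamma+\Delta_{\gamma\gamma},\qquad F_0(z_\gamma^2,z_\delta^2)=(1+\varepsilon_\gamma+\varepsilon_\delta)\,k(\gamma+\delta)+\Delta_{\gamma\delta}.$$
The first quantity is at least $-\eta$, and the second has modulus at most $\eta$.

Let $M\in W$ have rank at most two. Lemma 3.3 gives $\psi(M)=\alpha u_\gamma+\beta u_\delta$ with $\gamma\ne\delta$, and (4) gives $\|\psi(M)\|^2\ge\frac12(|\alpha|^2+|\beta|^2)$. As $F_0[M]$ depends only on $\psi(M)$,
$$F_0[M]\ge-\eta\,(|\alpha|+|\beta|)^2\ge-4\eta\,\|\psi(M)\|^2.$$
Now define
$$F[M]:=F_0[M]+4\eta\,\|\psi(M)\|^2+\frac{\eta}{|A|^2}\|M\|^2+\Lambda\,\mathrm{dist}(M,W)^2.$$
The first three terms have a positive sum at every nonzero $M\in W$ of rank at most two. Apply Lemma 2.4 on the compact set of symmetric matrices of norm one and rank at most two. For large $\Lambda$, the form $F$ is positive on this set, so $C(x)=F[x^2]$ is psh by Lemma 3.1. Moreover $C(z_\gamma)=1+\varepsilon_\gamma+\Delta_{\gamma\gamma}+5\eta$. With $\Gamma_\pm=\{\gamma:\varepsilon_\gamma=\pm1\}$, this gives
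$$C(z_\gamma)\ge2\ \text{ on }\Gamma_+,\qquad C(z_\gamma)\le6\eta\ \text{ on }\Gamma_-.\tag{7}$$

*Step 4: the obstruction.* For every homogeneous quadratic $H$ there is $h\in\mathbb C^B$ with $H(z_\gamma)=h^{\mathrm T}w_\gamma$ for all $\gamma$. By (6),
$$\Big|\sum_\gamma\varepsilon_\gamma|H(z_\gamma)|^2\Big|\le\frac N2\|h\|^2=\frac12\sum_\gamma|H(z_\gamma)|^2.$$
Thus each of the sums of $|H(z_\gamma)|^2$ over $\Gamma_+$ and over $\Gamma_-$ is at most three times the other. Taking $H$ to be the square of a single variable gives $|\Gamma_-|\le3|\Gamma_+|$. If $S$ is a sum of squared moduli with $C\le S\le KC$, then (7) yields
$$2|\Gamma_+|\le\sum_{\gamma\in\Gamma_+}S(z_\gamma)\le3\sum_{\gamma\in\Gamma_-}S(z_\gamma)\le18K\eta\,|\Gamma_-|\le54K\eta\,|\Gamma_+|.$$
Therefore $\kappa(n,2)\ge\kappa(C)\ge1/(27\eta)$. □

## 4 Binary conjugate forms

In two variables a uniform factor exists in every degree, and the approximating form can be taken to be a product of quadratic forms. The proof is by compactness and gives no explicit constant.

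Fix $d$. Let $\mathcal P$ be the set of nonzero real-valued polynomials $P$ in $z,\bar z$, of total degree at most $2d$, such that
$$P\ge0\qquad\text{and}\qquad P\,P_{z\bar z}\ge|P_z|^2\qquad\text{on }\mathbb C.$$
These conditions make $\ln P$ subharmonic. The set $\mathcal P$ is closed under positive multiples, invertible complex affine substitutions, and nonzero limits. By (2), it contains $z\mapsto C(z,1)$ for every nonzero psh binary form $C$ of degree $2d$.

An *elementary product of length $j$* is a function $\prod_{i=1}^j(|z-a_i|^2+r_i^2)$, with centers $a_i\in\mathbb C$ and radii $r_i\ge0$. For sequences of nonnegative functions, $f_k\asymp g_k$ means that $K^{-1}g_k\le f_k\le Kg_k$ with $K$ independent of $k$ and of the point. Both of the following lemmas are proved in the appendix.

**Lemma 4.1** *Let $P\in\mathcal P$. At every $a\in\mathbb C$, the lowest nonzero homogeneous part of the Taylor expansion of $P$ is $c|z-a|^{2j}$, with $c>0$ and $j\ge0$ an integer. Call $j$ the* multiplicity *of $a$. The multiplicities of all points add up to at most $\frac12\deg P$.*

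**Lemma 4.2** *Let $P_k\to P$ in $\mathcal P$. Each of the following holds along a subsequence.*

*(1) If $a$ has multiplicity $j$ for $P$, then $P_k\asymp\Pi_k$ on a fixed disc around $a$, where the $\Pi_k$ are elementary products of length $j$ whose centers tend to $a$ and whose radii tend to $0$.*

*(2) If $\deg P=2j$ and $R$ is sufficiently large, then $P_k\asymp\Pi_k$ on $|z|\le R$ and $\Pi_k\asymp|z|^{2j}$ on $|z|\ge R$, where the $\Pi_k$ are elementary products of length $j$ with bounded centers and radii.*

**Theorem 4.3** *For every $d$ there is $K_d<\infty$ with the following property. Each psh binary form $C$ of degree $2d$ satisfies $C\le S\le K_dC$, for some product $S$ of $d$ positive semidefinite Hermitian quadratic forms. In particular, $\kappa(2,d)\le K_d$.*

*Proof.* Suppose not, and for each $k$ choose a psh form $C_k\ne0$ for which the factor $k$ is insufficient. After normalizing and passing to a subsequence, $C_k\to C\ne0$. Choose coordinates with $C(1,0)>0$, and let $P_k(z)=C_k(z,1)$.

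The only term of degree $2d$ in $P_k$ is $C_k(1,0)|z|^{2d}$. Hence $P_k\asymp|z|^{2d}$ on $|z|\ge R$, for large $R$ and $k$. By Lemma 4.2(2), a subsequence satisfies $P_k\asymp\Pi_k$ on all of $\mathbb C$, with $\Pi_k$ of length $d$. By homogeneity and continuity,
$$C_k(x)\asymp\prod_{i=1}^d\left(|x_1-a_{ik}x_2|^2+r_{ik}^2|x_2|^2\right)\qquad\text{on }\mathbb C^2.$$
This contradicts the choice of $C_k$. The last assertion holds because a product of sums of squared moduli is again such a sum. □

## 5 Conjugate forms of higher degree

Both counterexamples in this section use one idea. We take a cycle of projective lines, and make $C$ equal, or nearly equal, to a single squared modulus on each line. A conjugate form only needs the moduli to agree where two lines meet. A polynomial $H$ needs the phases to agree as well, and we choose signs that prevent this. The use of points at which vanishing forces a further zero goes back to Hilbert and Robinson in the real case; see [11, 12].

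### 5.1 Forms of degree six

Up to degree six, zero sets present no obstruction.

**Theorem 5.1** *Let $C$ be a psh form of degree $2d\le6$, in any number of variables. Then $C(x)=0$ if and only if $F(u,x^d)=0$ for all $u\in\mathrm{Sym}^d$. Hence $C$ has the same zeros as $\sum_j|F(u_j,x^d)|^2$, where $\{u_j\}$ is any basis of $\mathrm{Sym}^d$.*

*Proof.* The "if" part follows by taking $u=x^d$. For the converse, the case $d=1$ follows from (2), and the case $d=2$ from Lemma 3.1. Let $d=3$ and $C(x)=0$. For $y\in\mathbb C^n$ and $t\in\mathbb C$,
$$(x+ty)^2(x-2ty)=x^3-3t^2xy^2-2t^3y^3.$$
Since $C$ is psh, $F$ is nonnegative at this tensor. Thus, as $t\to0$,
$$0\le-6\,\mathrm{Re}\left(t^2F(x^3,xy^2)\right)-4\,\mathrm{Re}\left(t^3F(x^3,y^3)\right)+O(|t|^4).$$
The argument of $t$ is arbitrary. We conclude first that $F(x^3,xy^2)=0$, and then that $F(x^3,y^3)=0$. The cubes $y^3$ span $\mathrm{Sym}^3$. □

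Small values of $C$, in contrast, cannot be matched uniformly.

**Theorem 5.2** *For every $\epsilon>0$ there is a positive definite psh form $C$ of degree six in four variables with $\kappa(C)\ge1/(32\epsilon)$. Hence $\kappa(n,3)=\infty$ for all $n\ge4$.*

*Proof.* For $w\in\mathbb C^4$, let
$$h(w):=\|w\|^2-2\,\mathrm{Re}\left(\bar w_1w_2+\bar w_2w_3+\bar w_3w_4-\bar w_4w_1\right),$$
and define
$$C(x):=h(x_1^3,x_2^3,x_3^3,x_4^3)+\epsilon\|x\|^6+\Lambda\left(|x_1x_3|^2+|x_2x_4|^2\right)\|x\|^2.$$

We apply Lemma 2.4 to the Levi forms, on pairs of unit vectors $(x,y)$. By (1), the Levi form of the last term is $\Lambda$ times
$$\sum_{Q\in\{x_1x_3,\ x_2x_4\}}\left\|Q(x)\,y+\partial_yQ(x)\,x\right\|^2.$$
Suppose that this vanishes. Apply the linear functional $v\mapsto\partial_vQ(x)$ to the identity $Q(x)y+\partial_yQ(x)x=0$. This gives $3Q(x)\,\partial_yQ(x)=0$. If $Q(x)\ne0$, then $\partial_yQ(x)=0$, and the identity forces $y=0$, which is excluded. So $x_1x_3=x_2x_4=0$.

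The vector $w=(3x_i^2y_i)_i$ is then supported on a pair $\{i,j\}$ with $i$ odd and $j$ even. The Levi form of the first term is therefore $h(w)=|w_i\pm w_j|^2\ge0$. That of the second term is $9\epsilon\|x^2y\|^2>0$. Hence, for large $\Lambda$, the Levi form of $C$ is positive at all pairs of unit vectors. So $C$ is psh, and taking $y=x$ shows that it is positive definite.

Let $Z$ consist of the twelve points
$$e_1+\omega e_2,\quad e_2+\omega e_3,\quad e_3+\omega e_4,\quad e_4-\omega e_1\qquad(\omega\in\mathbf\Omega_3).$$
We have $C=8\epsilon$ on $Z$, and $C(e_1)>1$. Let $H$ be a homogeneous cubic, and put $b_i=H(e_i)$. The averages of $H$ over the four triples above are $b_1+b_2$, $b_2+b_3$, $b_3+b_4$ and $b_4-b_1$. Their alternating sum is $2b_1$. So $H(e_1)=\frac16\sum_{p\in Z}\pm H(p)$, and
$$|H(e_1)|^2\le\frac13\sum_{p\in Z}|H(p)|^2.$$
If $S$ is a sum of squared moduli with $C\le S\le KC$, then $1<S(e_1)\le\frac13\cdot12\cdot8\epsilon K=32\epsilon K$. □

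### 5.2 Forms of degree at least eight

From degree eight on, three variables suffice and no perturbation is needed.

**Theorem 5.3** *For every $d\ge4$, the ternary form*
$$C_d(x):=\sum_{i=1}^3|x_i|^{2d}-2\,\mathrm{Re}\sum_{i<j}(\bar x_ix_j)^d+16d^2\,|x_1x_2x_3|^2\,\|x\|^{2d-6}$$
*is psh. Every homogeneous polynomial of degree $d$ that vanishes at the zeros of $C_d$ also vanishes at $e_1$, whereas $C_d(e_1)=1$. Hence no sum of squared moduli of degree $2d$ has the same zeros as $C_d$, and $\kappa(C_d)=\infty$. The same holds when $C_d$ is viewed as a form in $n\ge3$ variables.*

*Proof.* By symmetry and continuity, it suffices to check the Levi form when $|x_1|\ge|x_2|\ge|x_3|>0$. Write $y_i=x_i\xi_i$ and $w_i=d\,x_i^d\xi_i$. By (1), the first two terms of $C_d$ contribute
$$|w_1-w_2-w_3|^2-4\,\mathrm{Re}(\bar w_2w_3)\ge-4d^2\,|x_2x_3|^d\,|\xi_2\xi_3|.\tag{8}$$

The form $|x_1x_2x_3|^2\|x\|^{2d-6}$ is a combination of squared moduli of monomials, with positive integer coefficients. Among these monomials are $m_i=x_1^{d-3}x_2x_3\cdot x_i$ for $i=1,2,3$. We have $\partial_ym_i=m_i\theta_i$, where
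$$\theta_i=\xi_i+\ell(\xi),\qquad\ell(\xi):=(d-3)\xi_1+\xi_2+\xi_3.$$
Since $\ell(\theta)=d\,\ell(\xi)$, we get $\xi_i=\theta_i-\ell(\theta)/d$. Hence $|\xi_i|\le2\max_j|\theta_j|$, and $|\xi_2\xi_3|\le4\|\theta\|^2$. Because $d\ge4$, we also have
$$|m_i|^2\ge|x_1|^{2d-6}|x_2|^2|x_3|^4\ge|x_2x_3|^d.$$
The last term of $C_d$ therefore contributes at least
$$16d^2\,|x_2x_3|^d\,\|\theta\|^2\ge4d^2\,|x_2x_3|^d\,|\xi_2\xi_3|.$$
Together with (8), this shows that $C_d$ is psh.

On the span of $e_i$ and $e_j$, the form $C_d$ equals $|x_i^d-x_j^d|^2$. So it vanishes at $e_i+\omega e_j$ for all $\omega\in\mathbf\Omega_d$. Let $H$ be homogeneous of degree $d$ and vanish at all these points. Its restriction to the span of $e_i$ and $e_j$ is then a multiple of $x_i^d-x_j^d$, so $H(e_i)=-H(e_j)$ whenever $i\ne j$. It follows that
$$H(e_1)=-H(e_2)=H(e_3)=-H(e_1),$$
and $H(e_1)=0$. In more than three variables, the same argument applies after setting the extra variables to zero. □

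This completes the proof of Theorem 2.3. Both constructions need the cycle of lines to be defined by equations of degree less than $d$. A triangle in the projective plane needs a cubic equation, so they do not apply when $(n,d)=(3,3)$. Whether $\kappa(3,3)$ is finite remains open.

## A Proofs of the lemmas

**Proof of Lemma 3.3.** Since $M\in W$, there is a function $f:\Gamma\to\mathbb C$ with $M_{aa'}=f(a+a')$. Let $M_0$ be the submatrix of $M$ on $A_0\times A_0$. It suffices to represent $M_0$ with at most two characters, since zero coefficients are allowed. The case $M_0=0$ is trivial.

Suppose that $M_0=xx^{\mathrm T}\ne0$. Then $x_a^2=f(0)$ for every $a\in A_0$, so $x_0\ne0$ and $x_a/x_0=\pm1$. Choose $\gamma$ with $\chi_\gamma(e_i)=x_{e_i}/x_0$ for all $i$. If $a=a'+e_i$ with $a,a'\in A_0$, then $x_ax_0=f(a)=x_{a'}x_{e_i}$. Induction on the Hamming weight gives $x_a=x_0\chi_\gamma(a)$ on $A_0$, as required.

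Suppose finally that $M_0$ has rank two. Factor $M$ as $M_{aa'}=v_a^{\mathrm T}v_{a'}$, with $v_a\in\mathbb C^2$ for $a\in A$. There are $b,b'\in A_0$ such that $v_b,v_{b'}$ form a basis of $\mathbb C^2$. For all $a,a'\in A_0$,
$$v_{a+e_i}^{\mathrm T}v_{a'}=f(a+a'+e_i)=v_a^{\mathrm T}v_{a'+e_i}.\tag{9}$$
Define a linear map $T_i$ on $\mathbb C^2$ by $(T_iv)^{\mathrm T}v_c=v^{\mathrm T}v_{c+e_i}$ for $c\in\{b,b'\}$. By (9), $T_iv_a=v_{a+e_i}$ for all $a\in A_0$. Using (9) again, we get $T_i^{\mathrm T}=T_i$. Consequently,
$$v_a^{\mathrm T}T_iT_jv_{a'}=f(a+a'+e_i+e_j)\qquad\text{for all }a,a'\in A_0.$$
This shows that $T_iT_j=T_jT_i$ and $T_i^2=I$.

Therefore $T(a):=\prod_iT_i^{a_i}$ is a two-dimensional representation of $\Gamma$ by symmetric matrices. It is a direct sum of two characters, so $T(a)=\chi_\gamma(a)U+\chi_\delta(a)V$ for fixed matrices $U$ and $V$. Since $A_0$ is connected, $v_a=T(a)v_0$ for all $a\in A_0$. Hence
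$$M_{aa'}=v_0^{\mathrm T}T(a+a')v_0=(v_0^{\mathrm T}Uv_0)\,\chi_\gamma(a+a')+(v_0^{\mathrm T}Vv_0)\,\chi_\delta(a+a')$$
on $A_0\times A_0$. □

**Proof of Lemma 4.1.** Let the lowest nonzero part at $a$ have degree $m$. It is the limit of $t^{-m}P(a+tz)$ as $t\downarrow0$, so it belongs to $\mathcal P$. Write it in polar coordinates as $r^mg(\theta)$. Subharmonicity gives $(\ln g)''\ge0$ wherever $g>0$.

If $g$ had a zero, then $\ln g$ would tend to $-\infty$ at the ends of a bounded interval on which it is finite and convex. This is impossible. So $\ln g$ is finite, convex and periodic, and is therefore constant. As $r^m$ is then a polynomial, $m$ is even.

Now take finitely many zeros $a$, with multiplicities $j_a$. The function $\ln P-\sum_a2j_a\ln|z-a|$ is subharmonic away from these points and bounded near them. It thus extends to a subharmonic function on $\mathbb C$. If $\sum_a2j_a>\deg P$, it tends to $-\infty$ at infinity, contrary to the maximum principle. □

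**Proof of Lemma 4.2.** We pass to subsequences and discard initial terms without further mention.

*Statement (2) follows from statement (1) at the zeros of $P$.* By Lemma 4.1, $P$ has finitely many zeros, of total multiplicity $j'\le j$. Take $R\ge1$ so large that they lie in $|z|\le R/3$. Let $\Pi_k$ be $(|z|^2+1)^{j-j'}$ times the elementary products that (1) provides at these zeros. Choose disjoint small discs around the zeros on which (1) applies. On each disc, the factors that do not belong to its center are $\asymp1$, so $P_k\asymp\Pi_k$ there. On the rest of $|z|\le R$, both $P_k$ and $\Pi_k$ are $\asymp1$. On $|z|\ge R$, each factor of $\Pi_k$ is $\asymp|z|^2$.

*Proof of (1).* We use induction on $j$, the case $j=0$ being clear. Let $j\ge1$ and $a=0$, so that $P=c|z|^{2j}+O(|z|^{2j+1})$. Then
$$\partial_z^{j-1}\partial_{\bar z}^{j}P=c\,(j!)^2z+O(|z|^2).$$
For each sufficiently small closed disc around $0$ and all large $k$, the map
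$$z\mapsto z-\frac{\partial_z^{j-1}\partial_{\bar z}^jP_k(z)}{c\,(j!)^2}$$
sends the disc into itself. By Brouwer's theorem, there are points $b_k\to0$ at which $\partial_z^{j-1}\partial_{\bar z}^jP_k$ vanishes. Replacing $P_k(z)$ by $P_k(z+b_k)$, we may assume that the monomial $z^{j-1}\bar z^j$ does not occur in $P_k$.

Let $P_{k,m}$ be the homogeneous part of $P_k$ of degree $m$, and put
$$\rho_k:=\max_{m<2j}\Big(\max_{|z|=1}|P_{k,m}(z)|\Big)^{1/(2j-m)}.$$
Then $\rho_k\to0$ and $P_{k,2j}\to c|z|^{2j}$. Let $R>1>\delta>0$. When $R\rho_k\le|z|\le\delta$, the parts of degree below $2j$ contribute at most $|z|^{2j}/(R-1)$ in modulus, and those of degree above $2j$ contribute $O(\delta)|z|^{2j}$. Hence, for a small fixed $\delta$ and every large fixed $R$,
$$P_k\asymp|z|^{2j}\qquad\text{on }R\rho_k\le|z|\le\delta.\tag{10}$$
If $\rho_k=0$ infinitely often, this proves (1).

Otherwise, let $Q_k(w)=\rho_k^{-2j}P_k(\rho_kw)$. A subsequence converges to some $Q\in\mathcal P$ of degree $2j$, with top part $c|w|^{2j}$. By the choice of $\rho_k$, some lower part of $Q$ is nonzero. Moreover, the monomial $w^{j-1}\bar w^j$ does not occur in $Q$.

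If $Q$ had a zero $b$ of multiplicity $j$, then $Q=c|w-b|^{2j}$. The coefficient of $w^{j-1}\bar w^j$ would be $-cjb$, which forces $b=0$ and leaves no lower part. So every zero of $Q$ has multiplicity less than $j$.

By the induction hypothesis, (1) holds at the zeros of $Q$, and so (2) holds for $Q_k\to Q$. Let $\Pi_k$ be the resulting products of length $j$, with $R$ large enough for both (2) and (10). Then
$$P_k(z)\asymp\rho_k^{2j}\,\Pi_k(z/\rho_k)\qquad\text{on }|z|\le\delta.$$
The right side is an elementary product of length $j$ whose centers and radii tend to $0$. Undoing the translation by $b_k$ and halving $\delta$ completes the induction. □
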